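# Feasibility problems with complementarity constraints: sublinear convergence at double zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

The Projected-Gradient Underdetermined Newton-like algorithm (PGUN) of Andreani, Júdice, Martínez and Martini computes feasible points of a Mathematical Program with Complementarity Constraints (MPCC). With suitable parameters it converges quadratically under MPCC-LICQ and strict complementarity. We determine what remains when strict complementarity is removed.

If the iterates converge to a solution satisfying MPCC-LICQ, and the line-search tolerances and gradient steplengths are suitably bounded, the residual is $O(1/k)$. An affine example in five variables shows that no rule for choosing the parameters improves this rate.

Slow convergence is not confined to special examples. Consider a problem with at least two complementary pairs, and an MPCC-LICQ solution with exactly one double zero, whose two Jacobian columns are positively linearly independent. Let the centering be uniform with parameter $c\|F\|^s$, where $F$ is the residual, and let the fraction to the boundary be $1-O(\|F\|)$. These choices give quadratic convergence at regular solutions. From an open cone of starting points we prove that they give only linear convergence for $s=1$, and the exact rate $k^{-1/(s-1)}$ for $1<s\le2$ (with $c$ large if $s=2$), although every Newton step is accepted. Without centering, and with any constant fraction to the boundary, the unsafeguarded Newton iteration converges from such a cone to a nonstationary point.

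*Keywords:* Complementarity Problems, Underdetermined Systems, Interior-Point Methods, Degeneracy, Lower Bounds.

## 1. Introduction

A feasible point of an MPCC is a solution $z=(x,y,w)$ of the Horizontal Nonlinear Complementarity Problem

$$F(z)=\begin{bmatrix}H(z)\\ x_1w_1\\ \vdots\\ x_nw_n\end{bmatrix}=0,\qquad z\in\Omega=\{(x,y,w):x\ge0,\ w\ge0\},\tag{1}$$

where $x,w\in\mathbb R^n$, $y\in\mathbb R^m$, $H:\mathbb R^{2n+m}\to\mathbb R^r$ is continuously differentiable and $r\le n+m$.

Andreani, Júdice, Martínez and Martini [1] extended the method of [2] from the square case $r=n+m$ to the underdetermined case. Their algorithm PGUN takes interior-point Newton steps of minimum norm and uses projected-gradient steps as a safeguard. They proved that, near a solution $z^*$ where $F'(z^*)$ has full row rank, the Newton steps are hardly truncated by the boundary. The convergence is then quadratic if the centering parameter $\sigma_k$ and the fraction to the boundary $\tau_k$ satisfy

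$$\sigma_k\le c_1\|F(z^k)\|,\qquad 1-\tau_k\le c_2\|F(z^k)\|.\tag{2}$$

The rank hypothesis has two parts. Let $N$ index the variables $y$ and the components of $x$ and $w$ that are positive at $z^*$. Then $F'(z^*)$ has full row rank if and only if:

- the submatrix $H'_N(z^*)$ has full row rank, which is MPCC-LICQ [12];
- there is no *double zero*, that is, no index with $x_i^*=w_i^*=0$.

In the square case the first condition implies the second. In the underdetermined case it does not. Double zeros are then the points where branches of the solution set meet, and under MPCC-LICQ they survive small perturbations of $H$. It is therefore natural to ask how much of the local theory of [1] follows from MPCC-LICQ alone.

Earlier work suggests a linear rate. Monteiro and Wright [11] and El-Bakry, Tapia and Zhang [6] showed that Newton interior-point methods lose Q-superlinear convergence without strict complementarity, and studied the resulting linear rates. Fischer, Izmailov and Solodov [7] proved that certain singular solutions of constrained equations attract Newton-type methods from large domains, again at a linear rate. Fast convergence at degenerate points has been recovered by changing the method [8, 9].

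Outright failure of interior steps, known as jamming, was exhibited by Wächter and Biegler [13] and studied in [4, 5]. In that example all solutions of the linearized constraints are blocked by the bounds. Leyffer [10] gave a failure of a penalty interior-point method for MPCC, caused by a trust-region constraint. The mechanism found below is different. It acts arbitrarily close to a solution, and it is caused by the choice of the minimum-norm direction.

We will prove three results.

1. The worst-case rate of PGUN under MPCC-LICQ is $1/k$. The upper bound assumes line-search tolerances of order $k^{-2}$ and, if there are infinitely many gradient steps, a bound on their steplength (Theorem 3.1). The lower bound holds for all rules that select the parameters (Theorem 3.2).

2. Let $n\ge2$. Let $z^*$ satisfy MPCC-LICQ and have one double zero, whose two columns of $H'(z^*)$ are positively linearly independent. Use uniform centering, with $\sigma_k$ a nondecreasing function of the residual that satisfies (2) and is at least a large multiple of $\|F(z^k)\|^2$. Then, from an open cone of starting points, the residual *decreases* per iteration by an amount of the order of the centering parameter (Theorem 4.1). Thus, reducing the centering, which speeds up the method at regular solutions, slows it down here, as far as the worst-case rate $1/k$.

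3. At the same solutions, the Newton iteration without centering or safeguard jams at a nonstationary point, from an open cone and for every constant fraction to the boundary (Theorem 4.2).

To our knowledge, no sublinear lower bound was previously known for this method.

Section 2 contains a gradient inequality for the merit function. Section 3 recalls PGUN and determines its worst-case rate. Section 4 analyzes the Newton steps near a double zero, and Section 5 presents conclusions.

**Notation:** Norms are Euclidean, $e$ is a vector of ones and $P_\Omega$ is the projection onto $\Omega$. We put

$$f=\|F\|^2,\qquad g(z,\eta)=P_\Omega(z-\eta\nabla f(z))-z,\qquad t=\|F(z)\|,\qquad \nu=x^\top w/n,$$

and write $t_k,\nu_k$ for the values at $z^k$. The relation $A\asymp B$ means that $A/B$ lies between two positive constants. A *truncated cone at* $z^*$ is a set $\{z^*+\lambda\zeta:0<\lambda<\lambda_0,\ \zeta\in U\}$, where $U$ is an open ball not containing $0$. It fills a fixed positive proportion of every small ball centered at $z^*$.

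As in [1], we assume throughout that $F'$ is Lipschitz continuous on $\Omega$ with constant $L$, so that

$$\|F(z')-F(z)-F'(z)(z'-z)\|\le \tfrac L2\|z'-z\|^2\qquad(z,z'\in\Omega).\tag{3}$$

## 2. A gradient inequality for the sum of squares

The following inequality is of Łojasiewicz type. Deriving rates from such inequalities is a standard technique; see [3].

**Theorem 2.1.** *Let $z^*$ be a solution of (1) satisfying MPCC-LICQ, and let $0<\bar\eta_1<\bar\eta_2$. There is $c>0$ such that*

$$\|g(z,\eta)\|\ge c\,\|F(z)\|^{3/2}$$

*for all $z\in\Omega$ near $z^*$ and all $\eta\in[\bar\eta_1,\bar\eta_2]$.*

*Proof.* For a sign-constrained variable, $g_j=-\min\{z_j,\eta\,\partial_jf\}$. Since $\nabla f(z^*)=0$, near $z^*$ we have $g_j=-\eta\,\partial_jf$ for all $j\in N$.

If $w_i^*>0$, the contribution of $x_iw_i$ to $\frac12\partial f/\partial w_i$ is $(x_iw_i)^2/w_i=O(t^2)$. The same holds with $x$ and $w$ exchanged. By MPCC-LICQ there is therefore $C$ such that, on a fixed neighborhood of $z^*$,

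$$\|H(z)\|\le C(\|g\|+t^2),\qquad \|H'(z)\|\le C,\qquad \|(x,w)\|\le C.$$

Let $c\in(0,1)$ be small, and shrink the neighborhood so that $t\le c^2$. Suppose that $\|g\|<ct^{3/2}$. Then $\|H\|\le2Cct^{3/2}\le t/2$, so some product $P=x_iw_i$ is at least $t/(2\sqrt n)$.

Assume, by symmetry, that $x_i\le w_i$. Then $x_iw_i^2\ge P^{3/2}$ and $x_i\ge P/C$. For $c$ small,

$$\tfrac12\,\partial f/\partial x_i\ge P^{3/2}-2C^2ct^{3/2}\ge\tfrac12P^{3/2}.$$

Hence $\|g\|\ge\min\{P/C,\ \bar\eta_1P^{3/2}\}\ge c't^{3/2}$, where $c'>0$ does not depend on $c$. This is a contradiction when $c<c'$. □

## 3. The PGUN algorithm and its worst-case rate

We state the algorithm with the two choices made in the local theory of [1]: the Newton direction has minimum norm, and the new iterate is the point accepted by the line search.

**PGUN Algorithm**

**Step 0.** Fix $z^0\in Int(\Omega)$, a summable sequence $\gamma_k>0$, and constants $\tau\in(0,1)$, $0<\bar\eta_1<\bar\eta_2$, $\rho>0$, $\beta\in(0,\frac12)$ and $0<c_{\rm small}<\min\{1,c_{\rm big}\}$. At iteration $k$ choose $\sigma_k\in[0,\frac16]$, $\tau_k\in[\tau,1)$, $\eta_k\in[\bar\eta_1,\bar\eta_2]$ and $\mu^k\in\mathbb R^n$ with $0\le\mu^k\le\sigma_k\nu_ke$.

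**Step 1.** Stop if $g(z^k,\eta_k)=0$.

**Step 2.** Let $d^k$ be the minimum-norm solution of

$$F'(z^k)d=-F(z^k)+(0,\mu^k).\tag{4}$$

If there is no solution, or if $\|d^k\|>c_{\rm big}$, go to Step 4.

**Step 3.** Put $\alpha_k^{\rm break}=\sup\{\alpha\ge0:z^k+\alpha d^k\in\Omega\}$ and $\alpha_k^{\max}=\min\{1,\tau_k\alpha_k^{\rm break}\}$. If $\alpha_k^{\max}>c_{\rm small}\min\{1,\|d^k\|\}$, go to Step 5.

**Step 4.** Put $d^k=g(z^k,\eta_k)$ and $\alpha_k^{\max}=\tau_k$.

**Step 5.** Starting from $\alpha=\alpha_k^{\max}$, replace $\alpha$ by a number in $[\beta\alpha,(1-\beta)\alpha]$ until

$$\|F(z^k+\alpha d^k)\|\le t_k-\rho\|\alpha d^k\|^2+\gamma_k.\tag{5}$$

Set $\alpha_k=\alpha$ and $z^{k+1}=z^k+\alpha_kd^k$.

An iteration is a *gradient iteration* if it executes Step 4, and a *Newton iteration* otherwise. The centering is *uniform* if $\mu^k=\sigma_k\nu_ke$.

Since $\|\mu^k\|\le t_k/6$, any solution of (4) is a descent direction for $f$. As the iterates are interior, Step 1 does not stop the algorithm when (4) is solvable.

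We will use two results of [1]. Every cluster point of the iterates is stationary for the minimization of $f$ on $\Omega$ [1, Theorem 3.1]. A stationary point where $H'_y$ has full row rank solves (1) [1, Theorem 2.1(a)].

**Theorem 3.1.** *Suppose that the PGUN iterates converge to a solution $z^*$ satisfying MPCC-LICQ, and that $\gamma_k=O(k^{-2})$. Suppose also that either there are finitely many gradient iterations or $\bar\eta_2\|F'(z^*)\|^2<1$. Then $\|F(z^k)\|=O(1/k)$.*

*Proof.* Below, $c$ denotes positive constants independent of $k$. We first show that, for some $\Gamma>0$ and all large $k$,

$$t_{k+1}\le t_k-ct_k^2+\Gamma/k^2.\tag{6}$$

Consider a Newton iteration. By (3) and (4), for $0<\alpha\le\alpha_k^{\max}$,

$$\|F(z^k+\alpha d^k)\|\le(1-\tfrac56\alpha)t_k+\tfrac L2\alpha^2\|d^k\|^2.\tag{7}$$

Equation (4) also gives $\|d^k\|\ge ct_k$. So, if the first trial is accepted, Step 3 yields $\alpha_k\ge ct_k$. Otherwise some $\alpha'\le\alpha_k/\beta$ was rejected. Comparing (5) with (7) gives $(\rho+L/2)c_{\rm big}^2\,\alpha'\ge\frac56t_k$, and again $\alpha_k\ge ct_k$.

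Now take $\alpha=\alpha_k$, and average (7) and (5) with weights proportional to $\rho$ and $L/2$. The terms in $\|d^k\|^2$ cancel, leaving $t_{k+1}\le t_k-c\alpha_kt_k+\gamma_k$. This proves (6) for Newton iterations.

Consider a gradient iteration, in the case $\bar\eta_2\|F'(z^*)\|^2<1$. The properties of the projection give $\nabla f(z^k)^\top d^k\le-\|d^k\|^2/\eta_k$ and $\|d^k\|=O(t_k)$. By (3), for large $k$,

$$f(z^k+\tau_kd^k)\le t_k^2-\tau_k\big(\eta_k^{-1}-\|F'(z^k)\|^2-O(t_k)\big)\|d^k\|^2\le t_k^2-c\|d^k\|^2.$$

Thus $\|F(z^k+\tau_kd^k)\|\le t_k-c\|d^k\|^2/(2t_k)$. Since $t_k\to0$, the first trial is accepted, and Theorem 2.1 gives (6).

Finally, let (6) hold for $k\ge k_0\ge3$. Choose $B\ge\max\{4\Gamma,k_0t_{k_0}\}$ with $cB^2/4\ge B+\Gamma$, and assume that $t_k\le B/k$.

- If $t_k\le B/(2k)$, then $t_{k+1}\le3B/(4k)\le B/(k+1)$.
- Otherwise $t_{k+1}\le B/k-B/k^2\le B/(k+1)$.

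The result follows by induction. □

The tolerances $\gamma_k=1/k^2$ are those used in the experiments of [1]. The next theorem shows that the bound cannot be improved by tuning the parameters, even adaptively.

**Theorem 3.2.** *Fix the constants of Step 0, and let $\delta>0$ satisfy $12\bar\eta_2\delta^2\le1$. Consider (1) with $n=2$, $m=r=1$ and*

$$H(z)=\delta h(z),\qquad h(z)=x_1+w_1+y.$$

*Put $\kappa=\min\{c_{\rm small}/64,\ 2\bar\eta_1\delta^2\}$ and*

$$T=\{z\in Int(\Omega):0<h<1,\ \ w_1<x_1/2,\ \ x_1<\kappa h^2\}.$$

*If $z^0\in T$, then all iterations are gradient iterations, however $\sigma_k,\mu^k,\tau_k,\eta_k,\gamma_k$ and the backtracking factors are chosen. If in addition $x_2^0=w_2^0=\xi_0$ with $4\bar\eta_2\xi_0^2\le1$, then $z^k\to0$ and*

$$\|F(z^k)\|\ge\frac1{\xi_0^{-2}+12\bar\eta_2k}\qquad\text{for all }k.$$

*Proof.* Let $z\in T$. System (4) is solvable, and it splits into one system for $(x_1,w_1,y)$ and one for $(x_2,w_2)$. The components $d_1,d_2$ of the direction along $x_1,w_1$ minimize $d_1^2+d_2^2+(h+d_1+d_2)^2$ on the line $w_1d_1+x_1d_2=\mu_1-x_1w_1$. With $\chi=w_1/x_1<1/2$, this gives

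$$(2-\chi)d_1+(1-2\chi)d_2=-(1-\chi)h,\qquad d_2\ge-w_1-\chi d_1.$$

Hence $(2-2\chi+2\chi^2)d_1\le-h/2+w_1\le-h/4$, and so $d_1\le-h/8$. Consequently

$$\alpha^{\max}\le8x_1/h<c_{\rm small}h/8\le c_{\rm small}\min\{1,\|d\|\},$$

and Step 4 is executed.

Both $\eta\,\partial f/\partial x_1$ and $\eta\,\partial f/\partial w_1$ are at least $2\bar\eta_1\delta^2h$, which exceeds $x_1$ and $w_1$. The components of $g$ along $(x_1,w_1,y)$ are therefore $(-x_1,-w_1,-2\eta\delta^2h)$.

Moreover $x_1+w_1+2\eta\delta^2h\le6\bar\eta_2\delta^2h\le h/2$. So a step of any length $\alpha\in(0,1)$ multiplies $x_1$ and $w_1$ by $1-\alpha$, and multiplies $h$ by a factor in $[1-\alpha/2,1)$. Since $1-\alpha\le(1-\alpha/2)^2$, the new point lies in $T$. This proves the first assertion.

In the second case $x_2^k=w_2^k=\xi_k$ for all $k$, with $\xi_{k+1}=\xi_k(1-2\alpha_k\eta_k\xi_k^2)$. Since $(1-\omega)^{-2}\le1+6\omega$ on $[0,\frac12]$, we get $\xi_{k+1}^{-2}\le\xi_k^{-2}+12\bar\eta_2$. The bound follows from $t_k\ge\xi_k^2$.

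The quantities $x_1,w_1,h,\xi$ decrease, so $z^k$ converges. The limit is stationary, and it is a solution because $H'_y\ne0$. Thus $h\to0$, $\xi_k\to0$ and $w_1\le x_1\le\kappa h^2\to0$. □

In this example MPCC-LICQ holds at every solution, $\bar\eta_2\|F'(0)\|^2\le1/4$, and $z^0$ can be arbitrarily close to $0$. Theorem 3.1 applies to it, so the rate is exactly $1/k$ when $\gamma_k=O(k^{-2})$.

## 4. Local behaviour at a double zero

The lower bound of Theorem 3.2 uses a special problem and a symmetric starting point. We now show that the Newton steps themselves are slow, on open sets and near typical double zeros.

**Assumption D.** The solution $z^*$ satisfies MPCC-LICQ and has exactly one double zero, $x_1^*=w_1^*=0$. The segment joining $A_1=\partial H/\partial x_1(z^*)$ and $A_2=\partial H/\partial w_1(z^*)$ does not contain $0$.

The last condition is positive linear independence of $A_1$ and $A_2$. It holds whenever they are linearly independent, hence for an open dense set of Jacobians when $r\ge2$. After renaming variables, we may assume that $x_l^*=0<w_l^*$ for $l\ge2$.

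### 4.1. The maximum steplength

Write $u=(u_1,u_2)=(x_1,w_1)$, and let $v$ collect the other variables. Let $G=(H,x_2w_2,\dots,x_nw_n)$ and $G'=[G_u\ \ G_v]$. By MPCC-LICQ, $G_v$ has full row rank near $z^*$. Put

$$R=G(z)-(0,\mu_2,\dots,\mu_n),\qquad S=(G_vG_v^\top)^{-1},\qquad Q=I+G_u^\top SG_u,\qquad p=G_u^\top SR.$$

At interior points near $z^*$, system (4) is solvable. Its minimum-norm solution has $d_v=-G_v^\top S(R+G_ud_u)$, and $d_u=(d_1,d_2)$ minimizes $d_u^\top Qd_u+2p^\top d_u$ on the line defined by the remaining equation of (4). Thus

$$u_2d_1+u_1d_2=\mu_1-u_1u_2,\qquad u_1(Qd_u+p)_1=u_2(Qd_u+p)_2.\tag{8}$$

Let $A=[A_1\ \ A_2]$, and let $S_0$ be the leading $r\times r$ block of $S(z^*)$, which is positive definite. The value of $Q$ at $z^*$ is $Q^*=I+A^\top S_0A$.

**Lemma 4.1.** *Under Assumption D there are a unit vector $\bar h\in\mathbb R^r$ and numbers $a,b_1,b_2>0$ such that $p^*=A^\top S_0\bar h$ satisfies*

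$$2a\le\frac{p_i^*+Q_{12}^*\,\omega}{Q_{ii}^*}\le b_i-2a\qquad\text{whenever }\{i,j\}=\{1,2\}\text{ and }0\le\omega\le b_j.\tag{9}$$

*In particular $p^*>0$.*

*Proof.* By compactness it suffices to place the quotient in the open interval $(0,b_i)$. Let $\pi=Q_{12}^*/\sqrt{Q_{11}^*Q_{22}^*}\in(-1,1)$. We take $b_i=M/\sqrt{Q_{ii}^*}$, with $M$ to be chosen.

Suppose that $\pi\ge0$. Some vector has a positive inner product with both $A_1$ and $A_2$, and we can scale it to the form $S_0\bar h$ with $\|\bar h\|=1$. Then $p^*>0$. The quotient is positive and at most $p_i^*/Q_{ii}^*+\pi b_i$, which is less than $b_i$ for large $M$.

Suppose that $\pi<0$. Then $A_1,A_2$ are linearly independent. Otherwise they would be positive multiples of each other, and $Q_{12}^*$ would be positive. So we can choose $\bar h$ with $p_i^*=M_0\sqrt{Q_{ii}^*}$ for some $M_0>0$. The quotient lies between $(M_0-|\pi|M)/\sqrt{Q_{ii}^*}$ and $M_0/\sqrt{Q_{ii}^*}$. Any $M\in(M_0,M_0/|\pi|)$ works. □

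Fix these quantities and let $b=\max\{b_1,b_2\}$. For $\varepsilon>0$, $\{i,j\}=\{1,2\}$ and a scalar $\mu$, consider the following conditions on $z\in Int(\Omega)$:

$$\|z-z^*\|\le\varepsilon,\qquad\|G(z)/t-(\bar h,0)\|\le\varepsilon,\tag{10}$$

$$u_j\le\varepsilon u_i,\qquad u_i\le\varepsilon t,\qquad0<\mu\le b_jtu_i.\tag{11}$$

**Lemma 4.2.** *There are $\varepsilon_0,K>0$, depending only on the problem and on the quantities just fixed, with the following property. Let $\varepsilon\le\varepsilon_0$, and let (10) and (11) hold. Let $d$ be the minimum-norm direction for the centering vector $\mu e$. Let $\alpha=\alpha^{\max}$ correspond to a fraction $\tau'\in[\frac12,1)$, and put $z^+=z+\alpha d$. Then*

$$at\le-d_i\le(b_i-a)t,\qquad\|d\|\le Kt,\qquad\alpha=\tau'u_i/|d_i|\le\varepsilon/a,\tag{12}$$

$$u_i^+=(1-\tau')u_i,\qquad u_j^+=(1+\tau'-\alpha)u_j+\tau'\mu/|d_i|,\tag{13}$$

$$\|F(z^+)-(1-\alpha)F(z)\|\le K\alpha^2t^2.\tag{14}$$

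*Proof.* We have $t=O(\varepsilon)$ and $\mu\le b\varepsilon t^2$. Therefore $Q=Q^*+O(\varepsilon)$ and $p=t(p^*+O(\varepsilon))$.

Put $\chi=u_j/u_i\le\varepsilon$ and $\omega=\mu/(tu_i)\in(0,b_j]$. The first equation of (8) reads

$$d_j=\omega t-u_j-\chi d_i.\tag{15}$$

Substituting in the second gives

$$(Q_{ii}-2\chi Q_{12}+\chi^2Q_{jj})\,d_i=-(p_i-\chi p_j)-(Q_{12}-\chi Q_{jj})(\omega t-u_j).$$

Hence $-d_i/t=(p_i^*+Q_{12}^*\omega)/Q_{ii}^*+O(\varepsilon)$, and (9) gives the bounds on $d_i$. Then $d_j$ and $d_v$ are $O(t)$.

The variable $u_i$ reaches zero at the steplength $u_i/|d_i|\le\varepsilon/a<1/2$. No other variable reaches zero earlier:

- By (15), $d_j/u_j\ge-1+|d_i|/u_i>0$.
- For $l\ge2$, $|(d_w)_l|/w_l=O(t)\le1$. Then (4) gives $(d_x)_l/x_l\ge-1-(d_w)_l/w_l\ge-2$.

This proves (12), and (13) follows from (15).

Finally, $\alpha\mu\le\alpha btu_i=\alpha^2bt|d_i|/\tau'\le2b^2\alpha^2t^2$. Together with (3) and (4), this gives (14). □

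Formula (13) describes the mechanism. The larger member of the pair is almost annihilated, while the smaller one grows by about $\mu/t$, up to a constant factor. At the next iteration they exchange roles. The steplength thus settles at the order $\mu/t^2$.

### 4.2. Linear and sublinear convergence

**Theorem 4.1.** *Let $n\ge2$ and let Assumption D hold. For any $c_1,c_2>0$ and $q\in(0,1)$ there is $c_0>0$ with the following property. Let $\psi$ be nondecreasing, with*

$$c_0t^2\le\psi(t)\le c_1t\qquad\text{for all small }t>0.$$

*Apply PGUN with uniform centering, $\sigma_k=\psi(t_k)$ and $1-\tau_k\le c_2t_k$. Then there is a truncated cone at $z^*$, contained in $Int(\Omega)$, such that for every $z^0$ in it:*

*(a) all iterations are Newton iterations, and $\alpha_k=\alpha_k^{\max}$;*

*(b) $z^k$ converges to a solution $\bar z$ that satisfies MPCC-LICQ and has $\bar x_1=\bar w_1=0$, and $\|z^k-\bar z\|\asymp t_k$;*

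*(c) $qt_k\le t_{k+1}<t_k$ for all $k$, and there is $C>0$ such that*

$$\sigma_k/C\le t_k-t_{k+1}\le C\sigma_{k-1}\qquad(k\ge2).$$

*Proof.* We choose four quantities, each depending on the preceding ones: a small $\varepsilon\le\varepsilon_0$, a small $\theta>0$, a large $c_0$, and a small radius for the cone. The last choice makes $t_0$ and $\|z^0-z^*\|$ as small as needed. Only the radius depends on $\psi$ and on the constants of Step 0. In particular, we may assume that $\sigma_k\le1/6$ and $\tau_k\ge1/2$ whenever $t_k\le t_0$.

*The cone.* Since $G_v(z^*)$ has full row rank, there is $\zeta$ with

$$\zeta_u=(\varepsilon/2,\ \varepsilon^2/4),\qquad G'(z^*)\zeta=\Big(\bar h,\ \frac{2n\theta}{n-1}\,e\Big).$$

Its components along $x_2,\dots,x_n$ are positive, and $\|F'(z^*)\zeta\|=1+O(\theta^2)$. Also $F(z^*+\lambda\zeta')/\lambda\to F'(z^*)\zeta$ as $\lambda\downarrow0$ and $\zeta'\to\zeta$. For small $\theta$ we obtain a truncated cone in $Int(\Omega)$ on which (10) holds with $\varepsilon/2$ in place of $\varepsilon$, and

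$$\tfrac32\theta t<\nu<\tfrac52\theta t,\qquad\tfrac13\varepsilon t<u_1<\varepsilon t,\qquad u_2<\varepsilon u_1.$$

*The induction.* Write $\mu_k=\sigma_k\nu_k$ for the scalar centering term. We claim that, for every $k$:

- conditions (10) and (11) hold at $z^k$, with $i=1$ for even $k$ and $i=2$ for odd $k$;
- $\theta t_k\le\nu_k\le3\theta t_k$ and $t_k\le t_0$.

For $k=0$ only the last inequality of (11) needs checking. It follows from $\mu_0\le3c_1\theta t_0^2\le b_2\varepsilon t_0^2/3$, valid for small $\theta$. Assume now that the claim holds up to $k$.

*The Newton step is accepted.* Let $\alpha=\alpha_k^{\max}$ and $z^+=z^k+\alpha d^k$. By (11) and (12),

$$\alpha\ge\frac{\mu_k}{2b^2t_k^2}\ge\frac{\theta\sigma_k}{2b^2t_k}\ge\frac{\theta c_0}{2b^2}\,t_k.\tag{16}$$

For large $c_0$ this gives $\alpha\ge Kt_k\ge\|d^k\|$. For small $t_0$ we have $\|d^k\|\le c_{\rm big}$. So Step 4 is skipped. By (14), for small $t_0$,

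$$\tfrac12\alpha t_k\le t_k-\|F(z^+)\|\le2\alpha t_k.\tag{17}$$

Also $\rho\|\alpha d^k\|^2\le\frac12\alpha t_k$ for small $t_0$. Hence (5) holds, $\alpha_k=\alpha$ and $z^{k+1}=z^+$. For small $\varepsilon$,

$$t_k>t_{k+1}\ge(1-2\varepsilon/a)t_k\ge\max\{q,\tfrac12\}\,t_k.\tag{18}$$

*Condition (10) persists.* Summing (17) over the iterations performed gives $\sum_{l\le k}\alpha_lt_l\le2t_0$. By (14),

$$\|F(z^{l+1})/t_{l+1}-F(z^l)/t_l\|\le4K\alpha_l^2t_l.$$

Therefore

$$\|z^{k+1}-z^0\|\le2Kt_0,\qquad\|F(z^{k+1})/t_{k+1}-F(z^0)/t_0\|\le8Kt_0.$$

Both $G/t$ and $\nu/t$ are linear functions of $F/t$. So, for small $t_0$, (10) and the bounds on $\nu$ hold at $z^{k+1}$.

*Condition (11) persists, with $i$ and $j$ exchanged.* We have $\theta c_0t_k^3\le\mu_k\le3\theta c_1t_k^2$. By (12) and (13), for large $c_0$,

$$\frac{u_i^+}{u_j^+}\le\frac{(1-\tau_k)u_i|d_i|}{\tau_k\mu_k}\le\frac{2c_2b\,\varepsilon}{\theta c_0}\le\varepsilon.$$

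For $\varepsilon\le1/8$ and $\theta\le a\varepsilon/(12c_1)$,

$$u_j^+\le(2\varepsilon^2+3c_1\theta/a)\,t_k\le\tfrac12\varepsilon t_k\le\varepsilon t_{k+1}.$$

By (14), $\nu_{k+1}\le(1-\alpha)\nu_k+K\alpha^2t_k^2\le\nu_k$ if $Kt_0\le\theta$. Since $\psi$ is nondecreasing, $\mu_{k+1}\le\mu_k$. Then (12) and (13) give

$$\mu_{k+1}\le\frac{|d_i|\,u_j^+}{\tau_k}\le\frac{(b_i-a)\,t_k\,u_j^+}{\tau_k}\le b_i\,t_{k+1}u_j^+.$$

The last step holds because $\tau_kt_{k+1}/t_k\ge(1-c_2t_0)(1-2\varepsilon/a)\ge1-a/b$ for small $\varepsilon$ and $t_0$. This completes the induction and proves (a).

*Rate and limit.* The first assertion of (c) is (18). By (16) and (17),

$$t_k-t_{k+1}\ge\theta\sigma_k/(4b^2).$$

For the reverse bound let $k\ge2$. Using (13) twice, and then (18),

$$\max\{u_1^k,u_2^k\}\le2(1-\tau_{k-2})\,\varepsilon t_{k-2}+\frac{\mu_{k-1}}{at_{k-1}}\le\Big(\frac{8c_2}{c_0}+\frac{3\theta}a\Big)\sigma_{k-1}.$$

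By (12) and (17), $t_k-t_{k+1}\le(2/a)\max\{u_1^k,u_2^k\}$. This proves (c).

Since $\sigma_k\ge c_0t_k^2$, (c) implies $t_k\to0$. Moreover $\sum_{l\ge k}\alpha_l\|d^l\|\le2Kt_k$. So $z^k$ converges to a solution $\bar z$, with $\|z^k-\bar z\|\le2Kt_k$. The reverse estimate holds because $F$ is locally Lipschitz. By (11), $u^k\to0$. MPCC-LICQ holds at $\bar z$ because $\bar z$ is close to $z^*$. □

**Corollary 4.1.** *Let $n\ge2$ and let Assumption D hold. Apply PGUN with uniform centering, $\sigma_k=c\,t_k^s$ and $1-\tau_k\le c_2t_k$, where $c,c_2>0$. In each case below there is a truncated cone at $z^*$ from which all iterations are Newton iterations and $z^k$ converges to a solution $\bar z$.*

*(a) If $s=1$, then $q\le t_{k+1}/t_k\le q'<1$ for $k\ge2$ and some $q'$. Here $q<1$ can be prescribed arbitrarily, and the cone depends on it.*

*(b) If $1<s<2$, or if $s=2$ and $c$ is sufficiently large, then*

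$$\|z^k-\bar z\|\asymp\|F(z^k)\|\asymp k^{-1/(s-1)}.$$

*Proof.* Apply Theorem 4.1 with $c_1=c$ in case (a) and $c_1=1$ in case (b). Since $t_{k-1}\asymp t_k$, it gives $t_k-t_{k+1}\asymp t_k^s$. For $s=1$ this proves (a). For $s>1$ the mean value theorem gives $t_{k+1}^{1-s}-t_k^{1-s}\asymp1$, and summation proves (b). □

All these parameter choices satisfy (2). For $s=2$, the upper bound of Theorem 3.1 is attained on an open cone, without a single gradient iteration.

### 4.3. Jamming in the absence of centering

The limiting case $\mu^k=0$ is the exact minimum-norm Newton method. We study it without the safeguard of Step 4.

**Theorem 4.2.** *Let Assumption D hold, and let $\tau_k=\tau\in(0,1)$ be constant. Suppose that either $\mu^k=0$ for all $k$, or $n=1$ and $\mu^k$ is chosen in any way allowed by Step 0. Consider the iteration $z^{k+1}=z^k+\alpha_k^{\max}d^k$, with $d^k$ the minimum-norm solution of (4).*

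*There is a truncated cone at $z^*$, contained in $Int(\Omega)$, from which this iteration converges to a point $\bar z$ with $\|F(\bar z)\|\ge\frac12\|F(z^0)\|>0$. The point $\bar z$ is not stationary for $f$ on $\Omega$.*

*Proof.* In both cases $R=G(z)$ and $\vartheta=1-\mu_1/(u_1u_2)\in[\frac56,1]$. Put

$$\Lambda=\log\frac{1+\tau}{1-\tau},\qquad\ell=\log\frac{p_1^*u_1}{p_2^*u_2},\qquad\tilde u=(u_1,-u_2).$$

The implied constants in this proof depend on the problem and on $\tau$, but not on the small number $\varepsilon$.

*One step.* Suppose that $z$ satisfies (10) and

$$\|u\|\le\varepsilon t,\qquad\big||\ell|-\Lambda/2\big|\le\Lambda/4.\tag{19}$$

The solution of (8) is

$$d_u=-\tfrac12\vartheta u+\varphi\tilde u,\qquad\varphi=-\frac{\tilde u^\top p-\frac12\vartheta\,\tilde u^\top Qu}{\tilde u^\top Q\tilde u}.$$

The numerator equals $t\,(\tilde u^\top p^*+O(\varepsilon\|u\|))$. By (19), $\tilde u^\top p^*$ has the sign of $\ell$, and its modulus is of order $\|u\|$. Hence, for small $\varepsilon$, the signs of $\varphi$ and $\ell$ are opposite, $|\varphi|\asymp t/\|u\|$ and $\|d\|=O(t)$.

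Let $i=1$ if $\ell>0$ and $i=2$ otherwise, and let $j$ be the other index. Then

$$d_i/u_i=-|\varphi|-\vartheta/2,\qquad d_j/u_j=|\varphi|-\vartheta/2>0.$$

As in Lemma 4.2, the other variables allow a steplength of at least $1/2$. Therefore

$$\alpha^{\max}=\alpha=\frac{\tau}{|\varphi|+\vartheta/2}=O(\|u\|/t),\qquad u_i^+=(1-\tau)u_i,\qquad u_j^+=(1+\tau-\vartheta\alpha)u_j.$$

It follows that

$$u_1^+u_2^+\le(1-\tau^2)u_1u_2,\qquad|\ell^+|=\Lambda-|\ell|+O(\alpha).\tag{20}$$

*The cone.* Choose $\zeta$ with $\zeta_u>0$, $\|\zeta_u\|=\varepsilon^2$, $\ell(\zeta_u)=\Lambda/2$ and $G'(z^*)\zeta=(\bar h,\varepsilon^2e)$. As before, there is a truncated cone around $\zeta$, contained in $Int(\Omega)$, on which (10) holds with $\varepsilon/2$, $\|u\|\le2\varepsilon^2t$ and $|\ell-\Lambda/2|\le\Lambda/8$.

*The induction.* Assume that (10), (19) and $t_0/2\le t_l\le2t_0$ hold at $z^l$ for all $l\le k$. By (19), $\|u^l\|^2\asymp u_1^lu_2^l$. So (20) gives

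$$\|u^l\|=O\big((1-\tau^2)^{l/2}\varepsilon^2t_0\big),\qquad\sum_{l\le k}\alpha_l=O(\varepsilon^2),$$

uniformly in $k$. Consequently $z^{k+1}-z^0$, $F(z^{k+1})-F(z^0)$ and $u^{k+1}$ are all $O(\varepsilon^2t_0)$. By (20),

$$\big||\ell_{k+1}|-\Lambda/2\big|\le\Lambda/8+O(\varepsilon^2).$$

For small $\varepsilon$ the induction hypotheses hold at $z^{k+1}$.

Thus $\sum_k\alpha_k\|d^k\|<\infty$, and the limit satisfies $\|F(\bar z)\|\ge t_0/2$. If the cone is short enough, Theorem 2.1 shows that $\bar z$ is not stationary. □

The smallest instance is $x+w+y=0$, $xw=0$, $x,w\ge0$ in three variables. There the iteration jams arbitrarily close to the origin, for every constant $\tau$ and every admissible centering rule.

**Remark 4.1.** The failure is due to the minimum-norm choice and not to the linearization, in contrast with [13]. Let $\mu^k=0$ and $u_j\le u_i$. Then $d_j=-u_j$, $d_i=0$, $d_v=-G_v^\top S(G+G_ud_u)$ also solves (4). This direction tends to zero as $z\to z^*$, and $(d_x)_l/x_l=-1+o(1)$ for $l\ge2$. Its steplength to the boundary therefore tends to $1$.

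**Remark 4.2.** Suppose that $z^*$ satisfies MPCC-LICQ and has several double zeros, at least one of which has positively linearly independent columns. Give small positive values to $w_l$ at the other double zeros, and restore $H=0$ with the variables in $N$ by the implicit function theorem. This produces solutions satisfying Assumption D arbitrarily close to $z^*$. Hence every neighborhood of $z^*$ contains open sets of starting points with the behaviour described in Theorems 4.1 and 4.2. The constants, including $c_0$, then depend on the neighborhood.

## 5. Conclusions

Strict complementarity cannot be removed from the local theory of PGUN. Under MPCC-LICQ and the parameter bounds of Theorem 3.1, the best guarantee for the residual is $O(1/k)$. Near every double zero satisfying Assumption D, with $n\ge2$, parameters that give quadratic convergence at regular solutions give linear or sublinear convergence from a set of starting points of positive density.

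Some cases remain open. For $n\ge2$, Section 4 does not cover a constant positive $\sigma_k$, as used in the experiments of [1]; only Theorem 3.2 gives a lower bound for that choice. Assumption D excludes pairs with an auxiliary variable that does not occur in $H$. We also do not know whether Theorem 3.1 holds without the restriction on $\bar\eta_2$.
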